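# The price of calibration in precision-guaranteed quantum metrology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous error bars in quantum metrology usually presuppose a known interference fringe. In practice the fringe is measured in a pre-experiment at known phases, and Sugiyama asked for a rigorous evaluation of the resulting total precision. We determine this precision, up to constant factors at a fixed confidence level, under two assumptions. The interferometer is stable, and only its maximum number of phase-gate uses per trial is trusted. Known phases are available only before the main experiment. Let the pre-experiment use the gate $T_1$ times, and let the main experiment use it $T_2$ times on a phase drawn uniformly from a range of length $R\le\pi$. Whichever interferometer is actually in use, every exact confidence interval has, with constant probability, length at least of order
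$$\min\Big\{R,\ \max\big\{1/T_2,\ (R/T_1T_2)^{1/3},\ (R/T_1^2)^{1/3}\big\}\Big\}.$$
We construct an exact interval that attains this order for ideal Ramsey fringes. For a fixed range and total cost $T$, the optimal error bar therefore scales as $T^{-2/3}$, strictly between the standard quantum limit and the Heisenberg limit. If all fringe visibilities are at most $1-\eta$, a further term $\sqrt{\eta R/T_1}$ is unavoidable. It too is attained by Ramsey fringes when $\eta\le1/5$.

## I. Introduction

An unknown phase $\phi$ can be estimated from $T$ independent single uses of a phase gate with an error of order $T^{-1/2}$, the standard quantum limit (SQL). Entangled probes or repeated passes reduce the error to order $T^{-1}$, the Heisenberg limit (HL) [1]. To claim such a precision from finite data, an experiment needs an error bar that provably covers the true phase.

Sugiyama [2] derived such an error bar and showed that it inherits the HL scaling of the linearized uncertainty (LU). His formula takes as input the fringe $f(\phi)$, the mean outcome as a function of the phase. For an apparatus whose physical model is not known, he proposed to measure $f$ in a pre-experiment at known phases. He left open the rigorous evaluation of the two experiments together [2, Sec. V B].

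Later work bounds the number of trials that suffice to learn a fringe by interpolation [3], and studies the overhead of this method [4]. For a phase error $\delta$, the guarantee of [3] costs of order $\delta^{-2}$ gate uses, up to logarithms. It does not say whether a different interferometer, a different choice of known phases, or a different estimator could restore the HL.

In this paper we show that none can, if only the number of gate uses is trusted and the known phases are available only beforehand. We also show that the cost $\delta^{-2}$ is not optimal. For a fixed range of phases the optimal total cost is of order $\delta^{-3/2}$, and ideal Ramsey fringes attain it.

Section II fixes the setting and compares it with earlier work. Section III states the lower bound and the matching construction, and outlines their proofs. Section IV relates them to the LU and works out the Ramsey interferometer. Section V discusses the role of the assumptions, and Sec. VI is a summary. Complete proofs are in the appendices.

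## II. Preliminaries

### A. Procedures and assumptions

The phase enters through the qubit gate $U_\theta=|0\rangle\langle0|+e^{i\theta}|1\rangle\langle1|$. An apparatus has a countable set of settings $s$. A trial with setting $s$ uses the gate at most $N_s\ge1$ times and returns an outcome $x$ from a finite set. We call $N_s$ the cost of the trial.

The uses may be parallel or sequential. They may be combined with any phase-independent operations, including noise. The numbers $N_s$ and the outcome sets are trusted, and nothing else about the apparatus is. In particular, a tunable reference phase inside the apparatus counts as an untrusted setting. The apparatus has no memory and does not drift.

The unknown phase lies in $\Phi=[-R/2,R/2]$, where $0<R\le\pi$. A *procedure with budgets* $T_1,T_2>0$ has three steps.

1. **Pre-experiment.** Perform trials at known phases $\theta$, anywhere on the circle, with total cost at most $T_1$.
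2. **Main experiment.** Perform trials at the unknown phase $\phi$, with total cost at most $T_2$.
3. **Data processing.** Report a closed, possibly empty, interval $I\subseteq\Phi$. Its length is denoted by $|I|$.

The settings, the known phases and the numbers of trials may be chosen randomly and adaptively.

### B. Statistical models

A *response of degree $N$* is a finite family $p(x|\theta)$ of nonnegative trigonometric polynomials in $\theta$, each of degree at most $N$, with $\sum_xp(x|\theta)=1$. These are exactly the outcome distributions of circuits with at most $N$ uses of the gate (Lemma 2 in Appendix A). We therefore identify an apparatus with a family $p=(p_s)$, where $p_s$ is a response of degree $N_s$. For outcomes $\pm1$, the fringe is $f_s(\theta)=p_s(+1|\theta)-p_s(-1|\theta)$.

An apparatus has *visibility at most* $1-\eta$ if, for all $s$ and $x$,
$$\max_\theta p_s(x|\theta)-\min_\theta p_s(x|\theta)\le(1-\eta)\Big[\max_\theta p_s(x|\theta)+\min_\theta p_s(x|\theta)\Big].\tag{1}$$
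Every apparatus satisfies this with $\eta=0$.

### C. Confidence intervals

Let $\mathbb P_{p,\phi}$ be the law of a whole run. A procedure is *exact at level* $1-\epsilon$ if
$$\mathbb P_{p,\phi}[\phi\in I]\ge1-\epsilon\quad\text{for every apparatus }p\text{ and every }\phi\in\Phi .\tag{2}$$
The interval need not be short for every apparatus. It may be designed for one intended apparatus and become long when the pre-experiment reveals a fault. Our question is how short it can be when the apparatus works as intended.

We note how this question differs from those studied before.

- Refs. [2, 5] treat finite data for a known model. Ref. [2] also allows noise parameters in a known region, at the price of a systematic error that does not shrink with the data.
- Robust phase estimation [6, 7] attains the HL under a promise that all fringes stay within a fixed distance of the ideal ones. Condition (2) makes no such promise.
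- The closest work is that of Huerta Alderete *et al.* [3], who use the same degree constraint as we do. They learn an arbitrary fringe to uniform accuracy $\gamma$ from $2N+1$ known phases, with of order $\gamma^{-2}\log^3N$ trials at each. A phase error $\delta$ on a fringe of slope $N$ calls for $\gamma\sim N\delta$, which gives the cost $\delta^{-2}\log^3N$. Ijaz *et al.* [4] compare this method with error mitigation. These works analyze particular schemes, whereas our lower bound covers all schemes.
- Responses of bounded degree appear as "rotation boxes" in [8], where they are compared with single-pass quantum systems.

## III. Results

Define
$$\Delta=\min\left\{R,\ \max\left\{\frac1{T_2},\ \left(\frac{R}{T_1\min\{T_1,T_2\}}\right)^{1/3},\ \sqrt{\frac{\eta R}{T_1}}\right\}\right\}.\tag{3}$$
The first entry of the maximum is the familiar HL. The other two are the price of calibration.

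**Theorem 1.** *Fix any settings and costs, and any procedure with budgets $T_1,T_2$ that is exact at level $1-\epsilon$. Let $p$ be any apparatus with visibility at most $1-\eta$, where $0\le\eta\le1$. Then, for $0<\kappa\le1$,*
$$\frac1R\int_\Phi\mathbb P_{p,\phi}\big[\,|I|<\kappa\Delta\,\big]\,d\phi\le2\epsilon+8\sqrt\kappa .\tag{4}$$

This is not a worst case over apparatuses. It holds for each $p$, including a noiseless one for which the procedure was designed.

We next construct an interval that attains $\Delta$. Put $M=\lfloor\pi/R\rfloor$. The settings are $s=(k,\alpha)$, with $k=0,1,\dots$ and $\alpha\in\{0,\pi/2\}$. They have outcomes $\pm1$, costs $N_k=2^kM$, and intended fringes
$$g_s(\theta)=\cos(N_k\theta-\alpha).$$
For each setting define
$$\begin{aligned}
W(\theta)&=1+M^2|1-e^{i\theta}|^2,\\
A_1(\theta)&=\sum_{|l|\le N_k}\min\Big\{1,\frac{N_k-|l|}{M}\Big\}e^{il\theta},\\
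A_2(\theta)&=\sum_{l\in\mathbb Z}\max\Big\{0,1-\frac{\big|N_k-|l|\big|}{M}\Big\}e^{il\theta}.
\end{aligned}$$
Let $\nu_1$ be the uniform distribution on the $2N_k$ extrema of $g_s$, and let $\nu_2$ be the uniform distribution on the circle. Put $Z_i=\int W^{-1}d\nu_i$.

Choose integers $K\ge0$, $m\ge2$ and $n\ge1$, and let $L=\ln(40/\epsilon)$. Only settings with $k\le K$ are used. Writing $j=K-k+1$, put
$$m_k=j^3m,\qquad n_k=j^3n,\qquad L_k=jL .$$

In the pre-experiment, perform $m_k$ trials for each setting and each $i=1,2$. The known phases are drawn independently from $d\nu_i/(Z_iW)$. A trial with phase $\theta$ and outcome $x$ defines a function of a candidate phase $\varphi$,
$$Y_i(\varphi)=Z_iW(\theta)A_i(\varphi-\theta)\,[x-g_s(\theta)].\tag{5}$$
Let $\bar Y_i(\varphi)$ and $V_i(\varphi)$ be its sample mean and unbiased sample variance. Let $B_i$ be the largest possible value of $|Y_i(\varphi)|$ for $\varphi\in\Phi$.

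In the main experiment, perform $n_k$ trials for each setting, and let $S_s$ be their mean outcome. Define
$$\hat f_s=g_s+\bar Y_1+\bar Y_2,\qquad r_s(\varphi)=\sqrt{\frac{2L_k}{n_k}}+\sum_{i=1}^2\left[\sqrt{\frac{2V_i(\varphi)L_k}{m_k}}+\frac{16B_iL_k}{3(m_k-1)}\right].$$
The reported interval is the convex hull of
$$\mathcal A=\big\{\varphi\in\Phi:\ |\hat f_s(\varphi)-S_s|\le r_s(\varphi)\text{ for all settings used}\big\}.\tag{6}$$

**Theorem 2.** *For every $0<\epsilon<1$ and all $K,m,n$, this procedure is exact at level $1-\epsilon$. Moreover, there is a universal constant $C$ with the following property. Given $T_1,T_2$ and $0\le\eta\le1/5$ with $CL\Delta<R$, one can choose $K,m,n$ within the budgets so that*
$$\mathbb P_{p,\phi}\big[\,|I|\le CL\Delta\,\big]\ge0.9\tag{7}$$
*for every $\phi\in\Phi$ and every apparatus with $\sup_{s,\theta}|f_s(\theta)-g_s(\theta)|\le\eta$. If $CL\Delta\ge R$, the trivial interval $I=\Phi$ satisfies (7).*

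The tolerance $\eta$ affects only the length of the interval. Coverage holds even if the apparatus violates it.

The fringes $f_s=(1-\eta)g_s$ satisfy the hypotheses of both theorems. Fix $\epsilon\le0.1$ and $\eta\le1/5$, and take $\kappa=1/200$ in (4). It follows that the shortest length an exact procedure can reach on this apparatus, with probability $0.9$ at every phase, is $\Delta$ up to constant factors. No other apparatus of visibility at most $1-\eta$ does better by more than a constant factor.

We now outline the proofs. For two distributions let
$$D(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$
For Theorem 1 we need a second apparatus that behaves at $\phi+\delta$ as the true one does at $\phi$, and that the pre-experiment cannot tell from the true one. Translating the whole response can change each trial by $D\sim N^2\delta^2$, and this yields only the HL. The main step is to make the translation local without raising the degree or losing positivity.

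**Lemma 1 (local shift).** *For $N\ge1$ and $0<\delta\le\pi$ there is a $2\pi$-periodic function $\chi\ge0$, depending only on $N$ and $\delta$, with $\int_0^{2\pi}\chi\le38\,\delta$ and the following property. For every response $p$ of degree $N$ there is a response $q$ of degree $N$, on the same outcomes, such that*
$$q(\cdot|\delta)=p(\cdot|0),\qquad D\big(p(\cdot|\theta),q(\cdot|\theta)\big)\le\chi(\theta)\quad\text{for all }\theta.\tag{8}$$

The bound on $\int\chi$ does not depend on $N$. The pre-experiment does not know where $\phi$ will be, so each trial sees a change of only $O(\delta/R)$ on average, however expensive the trial is. We translate the cheap settings and shift the expensive ones locally. The change per gate use is then at most of order
$$\max_N\frac{\min\{N^2\delta^2,\delta/R\}}{N}\le\frac{\delta^{3/2}}{\sqrt R},$$
which explains the exponent $2/3$.

For Theorem 2, the point is that an ideal fringe has no shot noise at its extrema. Those $2N$ points determine all but the highest frequency of a polynomial of degree $N$. The kernel $A_1$ recovers most of the fringe from them, and only a narrow band, described by $A_2$, must be measured with shot noise.

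Several ingredients of the construction are borrowed. The use of Hoeffding's inequality [9] together with the empirical Bernstein inequality [10] follows [2]. The doubling of $N_k$ is from [6, 7]. The kernel $A_1$ is de la Vallée Poussin's [11], and inverting a calibration band is classical [12].

## IV. Analysis

### A. Relation to the LU

An ideal fringe of degree $N$ has LU equal to $1/(N\sqrt n)$ for $n$ trials. When the fringe is known, the error bar of [2] is asymptotically at most a constant multiple of this.

For our interval, put $N=N_K$ and fix $\epsilon$. For fringes within $\eta\le1/5$ of the intended ones, Appendix D shows that, with probability at least $0.9$,
$$|I|=O\left(\frac1{N\sqrt n}+\frac1{N\sqrt m}+\sqrt{\frac{\eta R}{Nm}}+\frac Rm\right),\tag{9}$$
provided the sum in parentheses is at most a small constant times $1/N$.

The first two terms are the LUs of the two experiments. The last comes from the higher-order term of the empirical Bernstein inequality. It is negligible as $m\to\infty$ at fixed $N$, so an asymptotic analysis does not see it. But it does not decrease with $N$.

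A term of this kind is unavoidable. Suppose an exact procedure makes at most $m_{\rm tot}$ trials in the pre-experiment, of any cost. Appendix C shows that, for every apparatus and $0<\delta\le R$,
$$\frac1R\int_\Phi\mathbb P_{p,\phi}[\,|I|<\delta\,]\,d\phi\le2\epsilon+\frac\delta R+2\left(\frac{38\,m_{\rm tot}\,\delta}{R}\right)^{1/3}.\tag{10}$$
Thus the number of trials at known phases must be of the order of the number $R/\delta$ of phases to be resolved. Entanglement does not reduce this number.

### B. Example: Ramsey interferometer

A GHZ state of $N_k$ atoms with a parity measurement has the fringe $g_s$ for a suitable reference phase [2]. So does a single atom that passes the gate $N_k$ times. Take $R=\pi$, fixed $\epsilon\le0.1$, and $f_s=(1-\eta)g_s$ with $\eta\le1/5$. Theorems 1 and 2 give the following optimal orders.

| Budgets | Loss of visibility | Optimal length |
|---|---|---|
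| $T_1\ge T_2^2$ | $\eta\le1/5$ | $T_2^{-1}$ |
| $T_2\le T_1\le T_2^2$ | $\eta=0$ | $(T_1T_2)^{-1/3}$ |
| $T_1\le T_2$ | $\eta\le T_1^{-1/3}$ | $T_1^{-2/3}$ |
| $T_1\le T_2$ | $\eta\ge T_1^{-1/3}$ | $\sqrt{\eta/T_1}$ |

Here $T_1,T_2\ge1$. A main experiment at the HL requires $T_1$ of order at least $T_2^2$. Its calibration therefore costs as much as measuring the phase at the SQL. With ideal fringes and equal budgets $T$, the optimum is reached with probes of at most about $T^{1/3}$ atoms.

The local shift has a simple form in this example. For $f(\theta)=\cos N\theta$ with $N\ge2$, the construction of Appendix B adds, to first order in $\delta$,
$$-\delta N\tan\frac{\pi}{2N}\,\cot\frac{\theta-\pi/N}{2}\,\sin N\theta .$$
This moves the crest at $0$ by $\delta$. It vanishes at every extremum of $f$ except the neighboring trough, which rises by about $\pi N\delta$. The shift thus shows up as a rare wrong outcome at just one of the $2N$ extrema.

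## V. Discussion

### A. Partially unknown numbers of gate uses

The construction relies on the intended fringe having exactly the trusted degree. Suppose instead that the trusted numbers are loose, so that each $p_s$ has degree at most $(1-\eta)N_s$ for some $\eta>0$. Then (4) holds with this $\eta$ even at perfect visibility; see Lemma 3 and Case 3 in Appendix C. For a fixed range, any fixed relative margin in the number of gate uses therefore limits the error bar to SQL scaling in $T_1$.

### B. Physical vs statistical models

Condition (2) asks for coverage over all circuits with the stated numbers of gate uses. Equivalently, the only knowledge of the statistical model is its degree. The true apparatus in Theorem 1 may well be a single-pass interferometer, but the alternatives used in the proof need not be.

Single-pass responses form a strictly smaller class when $N\ge3$ [8]. Theorem 1 makes no claim about intervals required to be valid only on that class, or on a parametric noise model. It also does not apply when trusted phases are available during or after the main experiment, because the proof uses that the pre-experiment is independent of $\phi$.

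We have not optimized the constants, and those in Theorem 2 are large. We do not claim that its dependence on $\epsilon$ is optimal.

## VI. Summary

We studied exact confidence intervals for a phase measured with a stable interferometer that is calibrated beforehand, and whose number of gate uses is its only trusted property. At a fixed confidence level, the quantity $\Delta$ in (3) is a lower bound on the order of their length for every apparatus and every adaptive procedure. An explicit interval attains it for Ramsey fringes of visibility at least $4/5$. For a fixed range and total cost $T$, the best guaranteed precision is of order $T^{-2/3}$ with ideal fringes, and of order $T^{-1/2}$ with a fixed loss of visibility.

## Appendix A: Notations and standard facts

The notation $a\lesssim b$ means that $a$ is at most a universal constant times $b$. We use four standard results.

- **Bernstein's inequality** [11]. A real or complex trigonometric polynomial $u$ of degree at most $N$ satisfies $\sup|u'|\le N\sup|u|$.
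- **The Fejér–Riesz theorem.** If in addition $u\ge0$, then $u(\theta)=|a(e^{i\theta})|^2$ for a polynomial $a$ of degree at most $N$.
- **Hoeffding's inequality** [9]. The mean of $n$ i.i.d. variables in $[-1,1]$ differs from its expectation by more than $\sqrt{2L/n}$ with probability at most $2e^{-L}$.
- **The empirical Bernstein inequality** [10], in the form of [2, Lemma 3]. Take $m\ge2$ i.i.d. variables in an interval of length $\ell$, with unbiased sample variance $V$. Their mean differs from its expectation by more than $\sqrt{2VL/m}+8\ell L/(3(m-1))$ with probability at most $4e^{-L}$.

The next lemma is known [1, 13, 14]. We include a short proof.

**Lemma 2.** *A family $p(x|\theta)$ is the outcome distribution of a circuit with at most $N$ uses of $U_\theta$ if and only if it is a response of degree $N$. For such a response,*
$$D\big(p(\cdot|\theta),p(\cdot|\theta')\big)\le\frac{N^2(\theta-\theta')^2}{4}.\tag{A1}$$
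*If $p$ is strictly positive, then also*
$$\sum_x\big(\partial_\theta\sqrt{p(x|\theta)}\big)^2\le N^2/4.\tag{A2}$$

*Proof.* After purification, the amplitudes of the circuit are polynomials of degree at most $N$ in $z=e^{i\theta}$. This gives one direction.

Conversely, write $p(x|\theta)=|a_x(z)|^2$. The vector $a(z)=(a_x(z))_x=\sum_{l=0}^Nv_lz^l$ has norm one on the circle. For $N\ge1$, the top Fourier coefficient of $\|a\|^2$ gives $\langle v_0,v_N\rangle=0$. Let $\Pi$ project onto the span of $v_N$. Then $(z^{-1}\Pi+1-\Pi)a(z)$ is a polynomial of degree at most $N-1$, again of norm one.

The unitary $z\Pi+1-\Pi$ costs one gate use: flip an ancilla conditioned on $\Pi$, apply $U_\theta$ to it, and flip it back. By induction, $a(z)$ can be prepared with $N$ uses. Measuring it gives $p$.

Finally, let $\psi(\theta)=e^{-iN\theta/2}a(e^{i\theta})$. For a unit vector $v$, the function $y\mapsto\langle v,\psi(2y)\rangle$ is a trigonometric polynomial of degree at most $N$ bounded by one. Hence $\|\psi'\|\le N/2$. Since $\sqrt{p(x|\theta)}=|\psi_x(\theta)|$, both inequalities follow. $\square$

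## Appendix B: Proof of Lemma 1

For $N=1$, take $q(\cdot|\theta)=p(\cdot|\theta-\delta)$ and $\chi=\delta^2/4$. The claim follows from (A1) and $\delta\le\pi$.

Assume from now on that $N\ge2$, and put
$$b=\pi/N,\qquad\tau=\tan(b/2)\le2/N .$$
We obtain $q$ by running a linear flow on responses for a time $\delta$.

**1. The generator.** For a real trigonometric polynomial $u$ of degree at most $N$, define
$$(\mathcal Gu)(\theta)=\tau\frac{d}{d\theta}\left[\big(u(\theta)-u(b)\big)\cot\frac{\theta-b}2\right]+\frac\tau2\big(u(0)-u(b)\big)\frac{\sin^2\frac{N(\theta-b)}2}{\sin^2\frac{\theta-b}2}.\tag{B1}$$
With $z=e^{i\theta}$ and $\zeta=e^{ib}$, the cotangent equals $i(z+\zeta)/(z-\zeta)$. The Laurent polynomial $u-u(b)$ is divisible by $z-\zeta$, so the square bracket is a trigonometric polynomial of degree at most $N$. The last fraction is a multiple of the Fejér kernel and has degree $N-1$. Thus $\mathcal G$ maps the space of real trigonometric polynomials of degree at most $N$ to itself. It annihilates constants.

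Since $\sin^2\frac{N(\theta-b)}2=\cos^2\frac{N\theta}2$, for $\theta\ne b$ we have
$$\mathcal Gu=h\,u'+w\left[u(0)\cos^2\frac{N\theta}2+u(b)\sin^2\frac{N\theta}2-u\right],\tag{B2}$$
where
$$h(\theta)=\tau\cot\frac{\theta-b}2,\qquad w(\theta)=\frac{\tau}{2\sin^2\frac{\theta-b}2}.$$
At $\theta=b$, a Taylor expansion of (B1) gives
$$(\mathcal Gu)(b)=\tau u''(b)+\tfrac12\tau N^2\big(u(0)-u(b)\big).\tag{B3}$$

We need three properties of $\mathcal G$.

(i) $(\mathcal Gu)(0)=-u'(0)$. Indeed $h(0)=-1$, and the bracket in (B2) vanishes at $0$.

(ii) If $u\ge0$ and $u(\theta_0)=0$, then $(\mathcal Gu)(\theta_0)\ge0$. This follows from (B2) or (B3), because $u'(\theta_0)=0$ and $u''(\theta_0)\ge0$.

(iii) If $|u|\le1$, then $|\mathcal Gu|\le6N$. To see this, use $|u'|\le N$ and $|y\cot(y/2)|\le2$ for $|y|\le\pi$. The square bracket in (B1) is then bounded by $2N$, so its derivative is bounded by $2N^2$. The second term of (B1) is bounded by $\tau N^2$. The total is $3\tau N^2\le6N$.

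**2. The flow.** Let $\mathcal G_t$ be the translate of $\mathcal G$ by $t$, that is, $(\mathcal G_tu)(\theta)=(\mathcal G[u(\cdot+t)])(\theta-t)$. Consider the finite-dimensional linear equation
$$\partial_tu_t=\mathcal G_tu_t,\qquad0\le t\le\delta .$$
Constants are stationary.

The flow preserves nonnegativity, by the usual minimum principle. Let $u_0\ge0$ and $v_t=u_t+\sigma(1+t)$ with $\sigma>0$. Suppose $v_t$ first vanishes at time $t_0$ and at the point $\theta_0$. Then $\partial_tv_t(\theta_0)\le0$ at $t_0$. But (ii) gives $\partial_tv_t(\theta_0)=(\mathcal G_tv_t)(\theta_0)+\sigma>0$ there, a contradiction. So $v_t>0$ throughout, and letting $\sigma\to0$ gives $u_t\ge0$.

Apply the flow to each $p(x|\cdot)$. The resulting family $p_t$ is a response of degree $N$ for every $t$. By (i),
$$\frac d{dt}\,p_t(x|t)=0 .$$
Hence $q=p_\delta$ satisfies $q(\cdot|\delta)=p(\cdot|0)$.

**3. A uniform bound.** Fix $\theta$ and write $D(t)=D(p(\cdot|\theta),p_t(\cdot|\theta))$. Applying (iii) to the sums $\sum_x\pm p_t(x|\cdot)$, for all choices of signs, gives $\sum_x|\partial_tp_t(x|\theta)|\le6N$. Since $D$ is at most the $\ell^1$ distance,
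$$D(\delta)\le c_1:=\min\{2,6N\delta\}.\tag{B4}$$

**4. Decay away from the shifted point.** Let $d>0$ be the distance on the circle from $\theta$ to the arc $[b,b+\delta]$, and put $\xi=1/\sin(d/2)$. For $0\le t\le\delta$, the coefficients $h_t=h(\theta-t)$ and $w_t=w(\theta-t)$ satisfy
$$|h_t|\le\tau\xi,\qquad 0\le w_t\le\tau\xi^2/2 .$$

Assume first that $p$ is strictly positive. Then so is $p_t$, because the flow preserves constant lower bounds. By (B2), $\partial_tp_t\ge h_tp_t'-w_tp_t$. From $D(t)=2-2\sum_x\sqrt{p\,p_t}$ we get
$$\dot D\le-2h_t\sum_x\sqrt p\,(\sqrt{p_t})'+w_t\sum_x\sqrt{p\,p_t}.$$
Normalization gives $\sum_x\sqrt{p_t}(\sqrt{p_t})'=0$. We may therefore replace $\sqrt p$ by $\sqrt p-\sqrt{p_t}$ in the first sum. The Cauchy–Schwarz inequality and (A2) yield
$$\dot D\le N|h_t|\sqrt D+w_t .$$

Let $D_*=\max_{0\le t\le\delta}D(t)$. Integrating from $D(0)=0$,
$$D_*\le\delta N\tau\xi\sqrt{D_*}+\tfrac12\delta\tau\xi^2\le\tfrac12D_*+\tfrac12(\delta^2N^2\tau^2+\delta\tau)\xi^2 .$$
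Consequently
$$D(\delta)\le\frac{c_2}{\sin^2(d/2)},\qquad c_2:=4\delta^2+\frac{2\delta}N .\tag{B5}$$
For a general $p$, mix it with the uniform distribution and let the weight of the latter tend to zero. The flow is linear and $D$ is continuous, so (B5) persists.

**5. Integration.** Define $\chi=c_1$ on the arc, and $\chi=\min\{c_1,c_2/\sin^2(d/2)\}$ off it. This function does not depend on $p$. Splitting the integral at $d_0=2\sqrt{c_2/c_1}$ and using $\cot y\le1/y$ gives
$$\int_0^\pi\min\Big\{c_1,\frac{c_2}{\sin^2(y/2)}\Big\}dy\le c_1d_0+\frac{4c_2}{d_0}=4\sqrt{c_1c_2}.$$
If $d_0>\pi$, the first term alone is an upper bound. Finally, $c_1c_2\le2\cdot4\delta^2+6N\delta\cdot2\delta/N=20\delta^2$. Therefore
$$\int_0^{2\pi}\chi\le2\delta+8\sqrt{20}\,\delta\le38\,\delta .\qquad\square$$

## Appendix C: Proof of Theorem 1

We first give a version of Lemma 1 for imperfect responses.

**Lemma 3.** *Let $\eta>0$. Restrict Lemma 1 either to responses of visibility at most $1-\eta$, or to responses of degree at most $(1-\eta)N$. In each case (8) holds with a response $q$ of degree $N$ and a function $\chi$ that depends only on $N,\delta,\eta$ and satisfies*
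$$\int_0^{2\pi}\chi\le38N\delta^2/\eta .$$

*Proof.* Let
$$F_l(\theta)=\left[\frac{\sin\frac{(l+1)(\theta-\delta)}2}{(l+1)\sin\frac{\theta-\delta}2}\right]^2 .$$
This function has degree $l$ and values in $[0,1]$. It satisfies $F_l(\delta)=1$ and $\int_0^{2\pi}F_l=2\pi/(l+1)$.

Consider the visibility case. If $N\delta>\eta$, Lemma 1 already gives the claim. Otherwise set
$$q(x|\theta)=p(x|\theta)+F_N(\theta)\,[p(x|0)-p(x|\delta)].$$
Let $P_x=\max_\theta p(x|\theta)$, and discard outcomes with $P_x=0$. Condition (1) gives $p(x|\theta)\ge\eta P_x/2$. Bernstein's inequality, applied to $p(x|\cdot)-P_x/2$, gives
$$|p(x|0)-p(x|\delta)|\le N\delta P_x/2\le\eta P_x/2 .$$
So $q$ is a response of degree $N$, and $q(\cdot|\delta)=p(\cdot|0)$. By (A1),
$$D\le\sum_x\frac{(q-p)^2}{p}\le F_N^2\sum_x\frac{4P_x\big(\sqrt{p(x|0)}-\sqrt{p(x|\delta)}\big)^2}{\eta P_x/2}\le\frac{2N^2\delta^2}{\eta}F_N .$$
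The integral of the last expression is at most $4\pi N\delta^2/\eta$.

In the degree case, take $l=\lceil\eta N\rceil$ and
$$q(x|\theta)=(1-F_l(\theta))\,p(x|\theta)+F_l(\theta)\,p(x|\theta-\delta).$$
This is a response of degree $N$ with $q(\cdot|\delta)=p(\cdot|0)$. Convexity of $D$ and (A1) give $D\le F_lN^2\delta^2/4$. The integral of this bound is at most $\pi N\delta^2/(2\eta)$. $\square$

The next lemma handles adaptivity. It is a variant of the subadditivity of the Hellinger distance; compare [15].

**Lemma 4.** *Let each internal node $v$ of a finite rooted tree carry two distributions $P_v,Q_v$ on its children. Let $P,Q$ be the induced laws on the leaves. Let $\Sigma$ be the sum of $D(P_v,Q_v)$ along the path to a leaf. For every set $E$ of leaves and every $\lambda>0$,*
$$P(E)\le Q(E)+\sqrt\lambda+\mathbb E_P[\Sigma]/\lambda .$$

*Proof.* Put $Q'_v=Q_v$ if the sum along the path up to and including $v$ is at most $\lambda$. Otherwise put $Q'_v=P_v$. Then $\sum_vD(P_v,Q_v')\le\lambda$ along every path.

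At each node, $\sum\sqrt{P_vQ'_v}=1-D(P_v,Q'_v)/2$. Induction on the depth, using $(1-a)(1-a')\ge1-a-a'$ for $a,a'\ge0$, gives $\sum\sqrt{PQ'}\ge1-\lambda/2$. Hence $D(P,Q')\le\lambda$. By the Cauchy–Schwarz inequality, the total variation distance between $P$ and $Q'$ is at most $\sqrt\lambda$.

The laws $Q'$ and $Q$ agree on leaves with $\Sigma\le\lambda$. Therefore $P(E)\le Q(E)+\sqrt\lambda+P[\Sigma>\lambda]$, and Markov's inequality completes the proof. $\square$

We now use Le Cam's two-point method [16], averaged over the phase. Fix $0<\delta\le R$ and let $\Phi'=[-R/2,R/2-\delta]$. For each $\phi\in\Phi'$ we will choose an apparatus $q^\phi$ and compare
$$P=\mathbb P_{p,\phi}\qquad\text{with}\qquad Q=\mathbb P_{q^\phi,\phi+\delta}.$$

Once its random choices are fixed, the procedure is a finite tree, because every trial costs at least one. The bound in Lemma 4 is linear, so it can be averaged over those choices.

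An interval shorter than $\delta$ misses $\phi$ or $\phi+\delta$. Exactness for both apparatuses, and Lemma 4 with $E=\{\phi+\delta\notin I\}$, give
$$\mathbb P_{p,\phi}[\,|I|<\delta\,]\le2\epsilon+\sqrt\lambda+\mathbb E_{p,\phi}[\Sigma]/\lambda .$$
Suppose $\Gamma>0$ is an upper bound on $R^{-1}\int_{\Phi'}\mathbb E_{p,\phi}[\Sigma]\,d\phi$. Taking $\lambda=\Gamma^{2/3}$ yields
$$\frac1R\int_\Phi\mathbb P_{p,\phi}[\,|I|<\delta\,]\,d\phi\le2\epsilon+\frac\delta R+2\Gamma^{1/3}.\tag{C1}$$

For each setting, we choose $q_s^\phi$ in one of three ways.

**(a) No change.** Take $q^\phi_s=p_s$. A trial in the pre-experiment contributes nothing to $\Sigma$. A trial in the main experiment contributes at most $N_s^2\delta^2/4$, by (A1).

**(b) Translation.** Take $q_s^\phi(\cdot|\theta)=p_s(\cdot|\theta-\delta)$. A trial in the main experiment contributes nothing. A trial in the pre-experiment contributes at most $N_s^2\delta^2/4$.

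**(c) Local shift.** Apply Lemma 1 or Lemma 3 with the origin moved to $\phi$. Then $q_s^\phi(\cdot|\phi+\delta)=p_s(\cdot|\phi)$, so a trial in the main experiment contributes nothing. A trial at the known phase $\theta$ contributes at most $\chi_s(\theta-\phi)$.

Under $\mathbb P_{p,\phi}$, the law of the pre-experiment does not depend on $\phi$. In (c) we may therefore integrate over $\phi$ with the pre-experiment held fixed. Each such trial adds at most $R^{-1}\int_0^{2\pi}\chi_s$ to $\Gamma$.

Using (c) with Lemma 1 for all settings gives $\Gamma=38\,m_{\rm tot}\delta/R$. This proves (10).

To prove (4), set $\delta=\kappa\Delta$. Then $\delta\le\kappa R$, and $\delta$ is at most $\kappa$ times one of the three entries of the maximum in (3).

*Case 1: $\delta\le\kappa/T_2$.* Use (a) for all settings. Along any path of the main experiment, $\sum N_s^2\le T_2^2$. So we may take $\Gamma=\kappa^2/4$.

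*Case 2: $\delta^3T_1T_{\min}\le\kappa^3R$, where $T_{\min}=\min\{T_1,T_2\}$.* Choose a real threshold $N_*>0$. For settings with $N_s>N_*$, use (c) with Lemma 1. The pre-experiment contains at most $T_1/N_*$ trials with these settings. For the other settings, use (a) if $T_2\le T_1$, and (b) otherwise. This gives
$$\Gamma=\frac{38\,\delta T_1}{RN_*}+\frac{N_*T_{\min}\delta^2}{4}.$$
Minimizing over $N_*$ gives $\Gamma=\sqrt{38\,\delta^3T_1T_{\min}/R}\le\sqrt{38}\,\kappa^{3/2}$.

*Case 3: $\eta>0$ and $\delta^2T_1\le\kappa^2\eta R$.* Use (c) with Lemma 3 for all settings. Both hypotheses of that lemma are invariant under a change of origin. This gives $\Gamma=38\,T_1\delta^2/(\eta R)\le38\kappa^2$.

In every case $\Gamma\le38\kappa^{3/2}$. The right-hand side of (C1) is then at most
$$2\epsilon+\kappa+2\cdot38^{1/3}\sqrt\kappa\le2\epsilon+8\sqrt\kappa .\qquad\square$$

## Appendix D: Proof of Theorem 2

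Note that $1\le MR\le\pi$. In steps 1 and 2 we fix one setting and write $N=N_k\ge M$.

**1. Exactness.** The measure $\nu_1$ is uniform on $2N$ equally spaced points. It therefore agrees with $\nu_2$ on trigonometric polynomials of degree less than $2N$.

For any apparatus, $e=f_s-g_s$ has degree at most $N$, while $A_1$ has degree at most $N-1$. Hence, for both $i=1$ and $i=2$,
$$\mathbb E\,Y_i(\varphi)=\int A_i(\varphi-\theta)e(\theta)\,d\nu_i(\theta)=\frac1{2\pi}\int_0^{2\pi}A_i(\varphi-\theta)e(\theta)\,d\theta .$$
The Fourier coefficients of $A_1+A_2$ equal one for $|l|\le N$. Thus $\mathbb E\hat f_s=f_s$.

At the true phase $\phi$, apply the empirical Bernstein inequality to $Y_1(\phi)$ and $Y_2(\phi)$, with $\ell=2B_i$. Apply Hoeffding's inequality to $S_s$. The test in (6) then fails at $\phi$ with probability at most $10e^{-L_k}$. Summing over settings,
$$\mathbb P[\phi\notin I]\le20\sum_{j\ge1}(\epsilon/40)^j\le\epsilon .$$

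**2. Moments of the estimator.** From now on assume $|f_s-g_s|\le\eta$. For a real trigonometric polynomial $G=\sum_lc_le^{il\theta}$, we have
$$\sup W|G|\le\sum_l|c_l|+M^2\sum_l|c_{l+1}-2c_l+c_{l-1}|,$$
$$\|G\|_W^2:=\int WG^2\,d\nu_2=\sum_l|c_l|^2+M^2\sum_l|c_l-c_{l-1}|^2 .$$
The coefficients of $A_1$ form a trapezoid, and those of $A_2$ form two triangles. All have height one and slopes $\pm1/M$. Therefore
$$W|A_1|\le6N,\qquad W|A_2|\le10M,\qquad\|A_1\|_W^2\le4N,\qquad\|A_2\|_W^2\le6M .\tag{D1}$$
The coefficients vanish for $|l|\ge2N$. Using $|lc_l-(l-1)c_{l-1}|\le|l||c_l-c_{l-1}|+|c_{l-1}|$, we also get
$$\|A_i'\|_W^2\le8N^2\|A_i\|_W^2 .\tag{D2}$$
The functions $WA_1^2$ and $W(A_1')^2$ have degree less than $2N$. Their translates therefore have the same averages under $\nu_1$ as under $\nu_2$.

For $|\theta|\le\pi$ we have $1/W(\theta)\le(1+4M^2\theta^2/\pi^2)^{-1}$. The integral of this bound over the real line is $\pi^2/(2M)$. Comparing sums with integrals on each side of zero gives
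$$Z_i\le\frac1N+\frac{\pi}{4M}\le\frac2M .\tag{D3}$$

Let $J=[\phi-\pi/N,\phi+\pi/N]$. For $\varphi\in J\cup\Phi$ we have $|\varphi|\le3\pi/(2M)$, so $W(\varphi)\le24$. The inequality $1+(a+a')^2\le2(1+a^2)(1+a'^2)$ gives
$$W(\theta)\le2W(\varphi)W(\varphi-\theta)\le48\,W(\varphi-\theta).\tag{D4}$$

At an extremum of $g_s$ we have $g_s=\pm1$, so $\mathbb E(x-g_s)^2=2(1-g_sf_s)\le2\eta$. At every point, $|x-g_s|\le2$. Inserting (D1)–(D4) into (5), we find
$$B_1+B_2\lesssim N/M\le NR,$$
and, for $\varphi\in J$,
$$\mathbb E\,Y_i(\varphi)^2\lesssim v_i,\qquad\mathbb E\,Y_i'(\varphi)^2\lesssim N^2v_i,\qquad\text{where }v_1=\eta NR,\quad v_2=1 .$$

Every continuously differentiable $G$ satisfies
$$\sup_JG^2\le\|G\|_J^2:=\frac2{|J|}\int_JG^2+2|J|\int_JG'^2 .$$
The preceding bounds give $\mathbb E\|Y_i\|_J^2\lesssim v_i$. Since $\|\cdot\|_J$ is a Hilbert norm and the trials are independent,
$$\mathbb E\sup_J|\bar Y_i-\mathbb EY_i|^2\lesssim v_i/m_k .$$
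The sample variance is at most twice the sample mean of $Y_i^2$. Hence $\mathbb E\sup_JV_i\lesssim v_i$ as well.

**3. All settings together.** Now write $N=N_K$, and let $J_k=[\phi-\pi/N_k,\phi+\pi/N_k]$. Define
$$e_s=|S_s-f_s(\phi)|+\sup_{J_k}\big(|\hat f_s-f_s|+r_s\big),$$
$$\beta^2=\frac Ln+\frac{L(1+\eta NR)}m+\Big(\frac{LNR}m\Big)^2 .$$
We have $L_k/m_k=L/(j^2m)$ and $L_k/n_k=L/(j^2n)$, so step 2 gives $\mathbb E\,e_s^2\lesssim\beta^2/j^2$. These bounds are summable over the settings. By Markov's inequality there is a universal $C_0$ such that
$$\mathbb P\Big[\max_se_s\le C_0\beta\Big]\ge0.9 .\tag{D5}$$

**4. Locating the phase.** Put $\gamma=C_0\beta$. Suppose that $\gamma\le\pi/8$ and that the event in (D5) occurs. Take $\varphi\in\mathcal A$ and let $d=|\varphi-\phi|$. Then $d\le R\le\pi/N_0$.

Assume that $d\le\pi/N_k$ for some $k\le K$. For both settings at level $k$, the test (6) gives
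$$|f_s(\varphi)-f_s(\phi)|\le e_s\le\gamma .$$
Bernstein's inequality gives $|(f_s-g_s)'|\le\eta N_k$. Hence $|g_s(\varphi)-g_s(\phi)|\le\gamma+\eta N_kd$. Combining the cosine and the sine,
$$\frac{2N_kd}{\pi}\le2\sin\frac{N_kd}2\le\sqrt2\,(\gamma+\eta N_kd).$$
Since $\sqrt2/\pi-1/5>1/4$, it follows that $d\le4\gamma/N_k\le\pi/N_{k+1}$.

By induction, $d\le4\gamma/N$. We have shown that
$$\mathbb P\big[\,|I|\le8C_0\beta/N\,\big]\ge0.9\qquad\text{whenever }C_0\beta\le\pi/8 .\tag{D6}$$
This proves (9).

**5. The cost of a given length.** Let $\delta<R$ and $N\delta\le\pi$. Choose
$$n=\left\lceil\frac{C_1L}{(N\delta)^2}\right\rceil,\qquad m=\left\lceil C_1L\left(\frac{1+\eta NR}{(N\delta)^2}+\frac R\delta\right)\right\rceil .$$
For a large enough universal $C_1$, we have $m\ge2$ and $C_0\beta\le N\delta/8\le\pi/8$. By (D6), $|I|\le\delta$ with probability at least $0.9$.

Since $\sum_{j\ge1}j^32^{1-j}=52$, the main experiment costs at most
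$$104\,Nn\lesssim\frac{L}{N\delta^2},\tag{D7}$$
and the pre-experiment costs at most
$$208\,Nm\lesssim L\left(\frac1{N\delta^2}+\frac{\eta R}{\delta^2}+\frac{NR}\delta\right).\tag{D8}$$

**6. Fitting the budgets.** Let $C\ge1$ and $\delta=CL\Delta<R$. Put $t_1=T_1/(CL)$ and $t=\min\{T_1,T_2\}/(CL)$. Since $\Delta<R$, it equals the maximum in (3). Therefore
$$\delta^3t_1t\ge R,\qquad\delta^2t_1\ge\eta R,\qquad\delta T_2/(CL)\ge1 .$$
The first inequality gives $(\delta t_1)^2\ge R/\delta>1$. Together with the third, this gives $\delta t\ge1$.

Let $N$ be the largest number of the form $2^KM$ with
$$N\le\pi\min\{1/\delta,\ \delta t_1/R\}.$$
It exists because both entries of the minimum are at least $1/R$, and $M\le\pi/R$. By maximality, $N\ge\min\{1/\delta,\delta t_1/R\}$. Consequently
$$N\delta\le\pi,\qquad\frac{NR}\delta\le\pi t_1,\qquad\frac1{N\delta^2}\le\max\Big\{\frac1\delta,\frac{R}{\delta^3t_1}\Big\}\le t .$$
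The costs (D7) and (D8) are thus $\lesssim Lt\le T_2/C$ and $\lesssim Lt_1=T_1/C$, with implied constants independent of $C$. For a large enough universal $C$, both budgets are respected. $\square$
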